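# Converse Razumikhin-type and small gain theorems for discrete time time-delay systems beyond exponential stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mo, Yu, Hou and Dasgupta characterized exponential input-to-state stability of discrete time time-delay systems by Razumikhin-type Lyapunov functions and by small gain conditions. They left the converse for general input-to-state stability (ISS) open. We determine exactly the decay estimates for which their certificates always exist, and give a real analytic ISS system that has neither. We then restore both converses by letting the Lyapunov functions read several consecutive samples. These converses concern time-invariant systems that are continuous near the origin and exponentially ISS up to an additive constant. If the unforced dynamics are $C^1$ near the origin, with $c$ characteristic roots on the unit circle, then $c+1$ samples suffice whatever the delay, and $c$ samples may not. If they are real analytic near the origin, each subsystem has a Lyapunov function of finitely many of its own samples, and the interconnection gain can be taken to vanish on any prescribed bounded set. For $C^\infty$ systems, small gain conditions can fail for every number of samples. In the analytic and exponentially stable case, the norm of each subsystem's state already serves as its Lyapunov function. The results are applied to a consensus protocol with momentum and constant communication delays.

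## 1 Introduction

We prove converse Razumikhin-type and small gain theorems for delay difference equations that are input-to-state stable (ISS) but need not be exponentially so (expISS). A Krasovskii functional depends on the whole delayed state, so its number of variables grows with the delay. A Razumikhin function depends on the present state alone and is compared with its own past values. We ask how much of this economy survives when convergence is slow.

Krasovskii functionals characterize ISS (Pepe et al. 2018), and Battista & Pepe (2018) give small gain theorems based on them. Razumikhin-type sufficient conditions appear in Liu & Hill (2009) and Gielen et al. (2012). For systems without inputs, Gielen et al. (2013) obtained converse statements by making the comparison window longer than the delay.

For delay-free networks, finite-step small gain conditions are necessary under expISS (Geiselhart & Wirth 2016). Converse finite-step theorems also hold when one fixed number of steps contracts every ball (Geiselhart et al. 2014, 2015; Noroozi et al. 2018, Theorem 11). More recent sufficient conditions use vector Razumikhin functions (Zhou et al. 2026) or address fixed-time ISS (Rubaiyat & Poveda 2026).

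The closest work is Mo et al. (2023). Their Theorems 2 and 4 show that, with linear bounds, expISS is equivalent to the existence of a dissipative Razumikhin function and also to small gain conditions. Their converse assigns a positive gain to every pair of subsystems. They list converse theorems for ISS, and Krasovskii-type small gain theorems, as future work.

We obtain four results.

1. Theorem 1 identifies all decay estimates for which the certificates of Mo et al. always exist. It needs no continuity.
2. Theorem 2 shows that ISS is equivalent to the existence of a Razumikhin function of $c+1$ consecutive samples, where $c$ counts the characteristic roots on the unit circle. The unforced dynamics must be $C^1$ near the origin. The count $c+1$ is optimal for every $c$.
3. Theorem 3 shows that ISS is equivalent to small gain conditions in which each subsystem reads finitely many of its own samples. The unforced dynamics must be real analytic near the origin. The interconnection gain can then be removed on any bounded set.
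4. Theorem 4 strengthens the expISS converse itself. Keeping the norms as Lyapunov functions, the interconnection gain can be made $o(s^q)$ for $C^q$ dynamics, and zero on any bounded set for analytic dynamics.

Theorems 2–4 assume constant delays and continuity near the origin. Theorems 2 and 3 also assume an expISS estimate up to an additive constant, which places no restriction on the decay rate near the origin. We give no explicit bounds on the window lengths in Theorems 2–4.

Section 1.1 fixes the definitions. Section 2 contains the converse theorems and examples showing their limits. Section 3 treats a consensus protocol, and Section 4 concludes.

### 1.1 Notations and Definitions

Write $x=(x_1,\dots,x_\ell)\in\mathbb R^n$ with $x_i\in\mathbb R^{n_i}$. Fix a norm on each $\mathbb R^{n_i}$ and put $\|x\|=\max_i\|x_i\|$. The string $x_{[a,b]}=(x(a),\dots,x(b))$ has the largest norm of its entries as its norm. The Euclidean norm is $|\cdot|$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are as usual, with $\beta(s,\cdot)$ strictly decreasing for $\beta\in\mathcal{KL}$ and $s>0$.

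We study the composite system of Mo et al., with the constant input delay absorbed into $u$:

$$x(k+1)=G(x_{[k-\tau,k]},u(k)),\qquad k\ge0,\qquad x_{[-\tau,0]}=\xi. \tag{1}$$

The input is a bounded sequence in $\mathbb R^m$, $m\ge1$. As in that paper, we assume throughout that for some $\omega_1,\omega_2\in\mathcal K$,

$$\|G(\xi,\mu)\|\le\omega_1(\|\xi\|)+\omega_2(\|\mu\|). \tag{2}$$

**Definition 1.** System (1) is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all solutions satisfy

$$\|x(k)\|\le\beta(\|\xi\|,k)+\gamma(\|u\|_\infty),\qquad k\ge0. \tag{3}$$

It is *practically expISS* if there are $p\ge1$, $\rho\in(0,1)$, $b\ge0$ and $\gamma\in\mathcal K$ such that all solutions satisfy

$$\|x(k)\|\le p\rho^k\|\xi\|+b+\gamma(\|u\|_\infty),\qquad k\ge0. \tag{4}$$

It is *expISS* if (4) holds with $b=0$.

**Definition 2.** Let $r\ge0$ and $M\ge\tau$ be integers. Let $V:(\mathbb R^n)^{r+1}\to\mathbb R_+$ be bounded above and below by $\mathcal K_\infty$ functions of the norm, and put $v(k)=V(x_{[k-r,k]})$. We call $V$ a *Razumikhin function of depth $r$ and horizon $M$* if there are $\kappa\in(0,1)$ and $\lambda\in\mathcal K$ such that all solutions satisfy

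$$v(k+1)\le\kappa\max_{k-M\le\theta\le k}v(\theta)+\lambda(\|u\|_\infty). \tag{5}$$

Here and below, such inequalities are required whenever all terms are defined, that is, for $k\ge M+r-\tau$.

For functions $V_i:(\mathbb R^{n_i})^{r+1}\to\mathbb R_+$, put

$$v_i(k)=V_i(x_{i,[k-r,k]}),\qquad \bar v_i(k)=\max_{k-M\le\theta\le k}v_i(\theta),\qquad \bar v(k)=\max_i\bar v_i(k).$$

**Definition 3.** The *small gain conditions of depth $r$* hold if there are $V_i$ with $\mathcal K_\infty$ bounds as above, $M\ge\tau$, $\lambda\in\mathcal K$ and constants $\lambda_{ij}\ge0$ such that all solutions satisfy

$$v_i(k+1)\le\max_j\lambda_{ij}\bar v_j(k)+\lambda(\|u\|_\infty),\qquad i=1,\dots,\ell, \tag{6}$$

and the product of the $\lambda_{ij}$ around every cycle is less than one.

Depth zero gives the certificates of Mo et al. We will obtain the more informative inequality

$$v_i(k+1)\le\kappa\bar v_i(k)+\chi(\bar v(k))+\lambda(\|u\|_\infty),\qquad i=1,\dots,\ell. \tag{7}$$

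The other subsystems enter (7) only through the nondecreasing function $\chi:\mathbb R_+\to\mathbb R_+$, which we call the *interconnection gain*. If $\kappa<1/2$ and $\chi\le\kappa\,\mathrm{id}$, then (7) implies the small gain conditions with $\lambda_{ij}=2\kappa$.

A solution is *unforced* if $u=0$. Let $X=(\mathbb R^n)^{\tau+1}$, and let $\Phi:X\to X$ advance the history of an unforced solution by one step. Its samples are $S_t(\xi)=x(t-\tau)$ for $t\ge0$, with subsystem components $S_{i,t}$. Thus $S_t=S_0\circ\Phi^t$. When $G(\cdot,0)$ is $C^1$ near zero, we put $A=D\Phi(0)$ and call its eigenvalues the characteristic roots.

**Assumption 1.** The map $G$ is continuous on a neighborhood of $(0,0)$, and (1) is practically expISS.

The second requirement holds, for example, if $\|G(\xi,\mu)\|\le\rho\|\xi\|+b+\gamma(\|\mu\|)$ with $\rho<1$. In particular it holds for bounded $G$.

In the examples we use the following criterion of Jiang & Wang (2001). A continuous system $z^+=f(z,\mu)$ is ISS if some continuous $w$ with $\mathcal K_\infty$ bounds satisfies

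$$w(f(z,\mu))-w(z)\le-\alpha(\|z\|)+\sigma(\|\mu\|),\qquad \alpha\in\mathcal K_\infty,\ \sigma\in\mathcal K. \tag{8}$$

## 2 Converse Lyapunov and small gain theorems

Sufficiency follows as in Mo et al. (2023), whatever the depth.

**Lemma 1.** *The small gain conditions yield a Razumikhin function $\max_iV_i/\sigma_i$ of the same depth, for some constants $\sigma_i>0$. A Razumikhin function of any depth implies ISS. If $r=0$, $V=\|\cdot\|$ and $\omega_1$ is linear, it implies expISS.*

*Proof.* Choose $\kappa<1$ such that all cycle products of $\lambda_{ij}/\kappa$ remain below one. Let $\sigma_i$ be the largest product of these numbers along a path starting at $i$, the empty path having product one. Then $\lambda_{ij}\sigma_j\le\kappa\sigma_i$, which gives the first claim.

Induction on (5) gives

$$v(r-\tau+t)\le\kappa^{\lfloor t/(M+1)\rfloor}v_*+\frac{\lambda(\|u\|_\infty)}{1-\kappa},\qquad t\ge0, \tag{9}$$

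where $v_*$ is the largest of the first $M+1$ values of $v$. By (2), $v_*$ is bounded by a $\mathcal K$ function of $\|\xi\|$ plus a $\mathcal K$ function of $\|u\|_\infty$. The first function is linear under the hypotheses of the last claim. The lower bound on $V$ now gives both stability claims. ∎

The next lemma reduces the converse problem to unforced solutions near the origin.

**Lemma 2.** *Let (1) be ISS and satisfy Assumption 1. Let the $V_i$ be continuous, positive definite and equal to the norm outside a bounded set. Suppose that all unforced solutions with sufficiently small $\xi$ satisfy (7) with a horizon $M_0\ge\tau$, a constant $\kappa\in(0,1)$ and a nondecreasing gain $\chi_0(s)=o(s)$ as $s\to0$.*

*Then for every $R>0$ there are $M$, $\lambda\in\mathcal K$ and $\chi\le\kappa\,\mathrm{id}$, with $\chi(s)\le\chi_0(2s)$ on $[0,R]$, such that all solutions satisfy (7).*

*Proof.* Take a common $\gamma$ in (3) and (4). Let $C$ bound all the functions $|V_i-\|\cdot\||$, and enlarge $R$ so that $R\ge2(b+2C)/\kappa$. Choose $s_0>0$ with $\chi_0(s)\le\kappa s/2$ on $[0,s_0]$, and define

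$$\chi(s)=\begin{cases}\chi_0(\min\{2s,s_0\}),&s\le R,\\ \kappa s,&s>R.\end{cases}$$

Choose $\varepsilon>0$ so small that, for $\|\xi\|,\|u\|_\infty\le\varepsilon$:

- the first $M_0+2$ values of each $v_i$ depend continuously on $\xi$ and on the finitely many input values involved;
- for $u=0$, these values are at most $s_0$ and satisfy the assumed inequality.

By uniform continuity, replacing such an input by zero changes each of these values by at most $\varpi(\|u\|_\infty)$, for some $\varpi\in\mathcal K$.

By ISS there are $\delta\in(0,\varepsilon]$ and $T$ such that $\|\xi\|\le R+C$ and $\|u\|_\infty\le\delta$ imply $\|x_{[t-\tau,t]}\|\le\varepsilon$ for all $t\ge T$. Choose $M\ge M_0+T$ with $p\rho^{M+1-\tau}\le\kappa/2$.

By time invariance it suffices to prove (7) at $k=M+r-\tau$. There $\|\xi\|\le\bar v(k)+C$. We distinguish three cases.

Suppose $\bar v(k)\le R$ and $\|u\|_\infty\le\delta$. Compare the solution with the unforced one that has the same history at time $M-M_0$. Writing $\varpi$ for $\varpi(\|u\|_\infty)$, we get

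$$\begin{aligned}v_i(k+1)&\le\kappa\bar v_i(k)+\chi_0(\min\{\bar v(k)+\varpi,s_0\})+2\varpi\\&\le\kappa\bar v_i(k)+\chi(\bar v(k))+3\varpi.\end{aligned}$$

Suppose $\bar v(k)\le R$ and $\|u\|_\infty>\delta$. Then (3) gives

$$v_i(k+1)\le\frac{\beta(R+C,0)+C}{\delta}\|u\|_\infty+\gamma(\|u\|_\infty).$$

Finally, suppose $\bar v(k)>R$. Then (4) gives

$$v_i(k+1)\le\tfrac\kappa2(\bar v(k)+C)+b+C+\gamma(\|u\|_\infty)\le\chi(\bar v(k))+\gamma(\|u\|_\infty).$$

Let $\lambda$ be the sum of the three input gains. ∎

**Remark 1.** Only the last case uses (4). Without practical expISS, the inequalities constructed in Theorems 2 and 3 therefore still hold whenever $\bar v(k)\le R$, with $M$ and $\lambda$ depending on $R$.

### 2.1 The converse Razumikhin-type theorem

We first find how far depth zero reaches. The sufficiency of condition (c) below adapts the finite-step argument of Geiselhart et al. (2014) and Noroozi et al. (2018). The new point is its necessity.

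**Theorem 1.** *Let $\tau\ge1$, and let $\beta\in\mathcal{KL}$ satisfy $\beta(s,0)\ge s$. The following are equivalent.*

*(a) Every system (1) satisfying (3), with this $\beta$ and some $\gamma$, has a Razumikhin function of depth zero.*

*(b) Every such system satisfies the small gain conditions of depth zero.*

*(c) For some $T\ge1$, the function $s-\beta(s,T)$ is positive for $s>0$ and tends to infinity as $s\to\infty$.*

*Proof.* Lemma 1 gives (b)⇒(a).

(c)⇒(b). Choose $\alpha\in\mathcal K_\infty$ with $2\alpha\le\mathrm{id}-\beta(\cdot,T)$. Put $\varrho=(\mathrm{id}+\beta(\cdot,T))/2$ and $M=T+\tau-1$. Then $\varrho\in\mathcal K_\infty$ and $\varrho<\mathrm{id}$. Let $s=\|x_{[k-M,k]}\|$. Comparing $\gamma(\|u\|_\infty)$ with $\alpha(s)$ gives

$$\|x(k+1)\|\le\beta(s,T)+\gamma(\|u\|_\infty)\le\max\{\varrho(s),(\alpha^{-1}+\mathrm{id})\circ\gamma(\|u\|_\infty)\}.$$

Let $\sigma$ be the increasing affine map from $[\varrho(1),1]$ onto $[1/2,1]$. Extend it by $\sigma\circ\varrho=\sigma/2$ and $\sigma(0)=0$. Then $\sigma\in\mathcal K_\infty$, and $V_i=\sigma(\|\cdot\|)$ satisfies (6) with $\lambda_{ij}=1/2$.

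(a)⇒(c). Suppose (c) fails. We build a system from a family of words

$$a_1,a_2,\dots,a_j,a_j,\dots,a_2,a_1,\qquad j\ge2.$$

The letters $a_1<\dots<a_j$ of each word lie in an interval $[s,s+\delta]\subset(0,\infty)$, and different words use disjoint intervals. Each word also has a threshold $h\ge0$ with

$$s+\delta\le\beta(s,2j)+h. \tag{10}$$

An ordered pair of consecutive letters determines its word and its position.

Fix a unit vector $e\in\mathbb R^n$. Suppose the last two entries of $\xi$ are $ae$ and $a'e$, where $a,a',a''$ are consecutive letters of a word, and $\|\mu\|$ is at least that word's threshold. Then put $G(\xi,\mu)=a''e$. In all other cases put $G(\xi,\mu)=0$.

If $x(k)\ne0$ for some $k\ge1$, the solution has followed one word since time $-1$. Hence $k\le2j$, $\|\xi\|\ge s$ and $\|u\|_\infty\ge h$. By (10), estimate (3) holds with $\gamma=\mathrm{id}$. Taking $k=1$ also gives (2).

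Suppose $V$ is a Razumikhin function of depth zero and horizon $M$. Each word with $j\ge M+1$ is a solution segment under a constant input of norm $h$. The second occurrence of each letter has at least $M+1$ predecessors. Applying (5) to all these occurrences gives

$$(1-\kappa)\max_tV(a_te)\le\lambda(h). \tag{11}$$

It remains to choose the words.

First suppose $\liminf_{s\to\infty}(s-\beta(s,T))<\infty$ for every $T$. For each $j$ there is then an $h_j$ such that (10) holds with $\delta=1$, $h=h_j$ and arbitrarily large $s$. Use infinitely many words for each $j$, with $s\to\infty$. For $j=M+1$, the left side of (11) is unbounded and the right side is fixed, a contradiction.

Otherwise $s-\beta(s,T)\to\infty$ for all $T\ge T_0$, for some $T_0$. Since (c) fails, for each such $T$ there is $s_T>0$ with $\beta(s_T,T)\ge s_T$. These numbers satisfy $\beta(s_T,T_0)\ge s_T$, so they have an upper bound $\bar s$. Therefore $s_T\le\beta(\bar s,T)\to0$.

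For $s=s_{2j+1}$ we have $\beta(s,2j)>s$, so (10) holds with $h=0$ and small $\delta$. Along a subsequence of $j$ the intervals can be chosen disjoint. Now (11) contradicts the positivity of $V$. ∎

Exponential estimates satisfy (c). To handle arbitrary decay near the origin we increase the depth. The depth needed is governed by the roots on the unit circle, however long the delay is.

**Theorem 2.** *Let Assumption 1 hold, and let $G(\cdot,0)$ be $C^1$ near zero. Let $c$ be the number of characteristic roots on the unit circle, counted with algebraic multiplicity. Then (1) is ISS if and only if it has a Razumikhin function of depth $c$. The function can be chosen continuous.*

*Proof.* By Lemma 1 only necessity remains. ISS makes the origin stable for $\Phi$, so $A$ has no eigenvalue outside the closed unit disc. Write $X=X_c\oplus X_s$ for its center and stable subspaces, so that $\dim X_c=c$.

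We use the center manifold theorem (Hirsch et al. 1977, Theorem 5.1, applied after a cutoff), which does not require $\Phi$ to be invertible. It provides local $C^1$ maps $\psi:X_c\to X_s$ and $g:X_c\to X_c$, vanishing at zero, such that $D\psi(0)=0$ and

$$\Phi(y+\psi(y))=g(y)+\psi(g(y))$$

for small $y$. As in the reduction principle (Carr 1981), we treat the motion along this manifold and the motion toward it as a cascade. The task is to detect both motions from windows of $c+1$ samples.

*Step 1: separation of the linear motions.* Put $H=(S_0,\dots,S_c)$ and $H'=DH(0)$. Let $\pi$ be the characteristic polynomial of $A|_{X_c}$. Every solution of the linearized equation starting in $X_c$ obeys the recurrence of order $c$ given by $\pi$. Such a solution vanishes if its first $c$ samples do. Hence $H'$ is injective on $X_c$.

Moreover,

$$\eta\in X_s,\quad H'A^t\eta\in H'X_c\ \text{ for all }t\ge0\quad\Longrightarrow\quad\eta=0. \tag{12}$$

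Indeed, the hypothesis says that any $c+1$ consecutive samples of the linear solution from $\eta$ are also consecutive samples of a solution in $X_c$. The solution from $\eta$ therefore obeys the same recurrence, so $\pi(A)\eta=0$. Since $\pi(A)$ is invertible on $X_s$, we get $\eta=0$.

*Step 2: contraction toward the manifold.* By Step 1, $\Gamma(y)=H(y+\psi(y))$ is an immersion at zero. Choose a $C^1$ chart $(Y,Z)$ near zero in $(\mathbb R^n)^{c+1}$ with $Y\circ\Gamma=\mathrm{id}$ and $Z\circ\Gamma=0$. The derivative $Z'=DZ(0)$ has kernel $H'X_c$.

Write a small history as $\xi=y+\psi(y)+\eta$ with $y\in X_c$ and $\eta\in X_s$. Put

$$y_t=Y(H(\Phi^t\xi)),\qquad z_t=Z(H(\Phi^t\xi)),\qquad d_t=y_{t+1}-g(y_t).$$

For fixed $t$, both $z_t$ and $d_t$ are $C^1$ in $\xi$ and vanish when $\eta=0$. Integrating their derivatives from $\xi-\eta$ to $\xi$ gives, as $\xi\to0$,

$$z_t=Z'H'A^t\eta+o(1)\|\eta\|,\qquad d_t=BA^t\eta+o(1)\|\eta\|. \tag{13}$$

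Here $B$ is the derivative of $d_0$ at zero.

Let $N=\dim X$. By (12) and the Cayley–Hamilton theorem, there is $a>0$ such that

$$\max_{t<N}\|Z'H'A^t\eta\|\ge2a\|\eta\|,\qquad\eta\in X_s.$$

Since $A^t\to0$ on $X_s$, we can fix $M_0\ge N$ such that the linear terms of $z_{M_0+1}$ and $d_{M_0}$ in (13) have norm at most $a\|\eta\|/4$. For small $\xi$ it follows that

$$\zeta:=\max_{t\le M_0}\|z_t\|\ge a\|\eta\|,\qquad \|z_{M_0+1}\|\le\zeta/2,\qquad\|d_{M_0}\|\le\zeta/2. \tag{14}$$

*Step 3: decrease along the manifold.* By ISS, the orbits of $g$ from a small ball stay in a ball where $g$ has a Lipschitz constant $L\ge1$. They satisfy $\|g^t(y)\|\le b_t$ for a sequence $b_t$ decreasing strictly to zero. Choose $\alpha_0\in\mathcal K$ with $\alpha_0(b_t)\le(4L)^{-t}$, and form the Massera-type series

$$W(y)=\sum_{t\ge0}2^t\int_0^{\|g^t(y)\|}\alpha_0(s)\,ds.$$

Its term of index $t$ vanishes at zero and has Lipschitz constant at most $2^{-t}$. Thus, near zero, $W$ is positive definite and $2$-Lipschitz, and $W\circ g\le W/2$.

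*Step 4: the Razumikhin function.* Near zero define

$$V=\max\{W\circ Y,\ 4\|Z\|\}.$$

Use a cutoff to extend $V$ to a continuous positive definite function equal to the norm outside a bounded set.

Let $v_*=\max_{t\le M_0}V(H(\Phi^t\xi))$. For small $\xi$ we have $4\zeta\le v_*$, and (14) gives

$$W(y_{M_0+1})\le\tfrac12W(y_{M_0})+2\|d_{M_0}\|\le\tfrac34v_*,\qquad 4\|z_{M_0+1}\|\le\tfrac12v_*.$$

By stability and time invariance, all small unforced solutions satisfy (5) with $\kappa=3/4$. Iterating as in (9) gives $\kappa=1/4$ with a longer horizon. Apply Lemma 2 with $\chi_0=0$, treating the whole state as one subsystem. It gives (5) for all solutions with $\kappa=1/2$. ∎

The depth in Theorem 2 is optimal. The case $c=1$ of the next proposition shows that the converse left open by Mo et al. is false for their definition, even for a scalar analytic equation with one delay.

**Proposition 1.** *Let $c\ge1$ and $\phi(s)=s^3/(10(1+s^2))$. The scalar system*

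$$x(k+1)=\tfrac32x(k+1-c)-\tfrac12x(k+1-2c)-\phi(x(k+1-c))+u(k) \tag{15}$$

*is ISS, satisfies Assumption 1 and has exactly $c$ characteristic roots on the unit circle. It has no Razumikhin function of depth less than $c$, for any horizon.*

*Proof.* The characteristic polynomial is $(z^c-1)(z^c-\frac12)$. System (15) interleaves $c$ independent copies of the heavy-ball iteration

$$y(t+1)=\tfrac32y(t)-\tfrac12y(t-1)-\phi(y(t))+u(t).$$

Lemma 3 below, with $\ell=1$, shows that each copy is ISS and practically expISS. The same therefore holds for (15).

Fix $N\ge2$. The unforced solution with $y(0)=s/2$ and $y(1)=3s/4$ satisfies

$$y(t)=s(1-2^{-t-1})+o(s),\qquad 0\le t\le N,$$

as $s\to0$. For small $s\ne0$, the modulus $|y(t)|$ increases over this range. Also, $y(N)$ is continuous in $s$ and has the sign of $s$. Hence there is $\varepsilon>0$ such that every point of $[-\varepsilon,\varepsilon]$ ends an unforced segment of $N+1$ samples lying in that interval.

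Suppose $V$ has depth $r<c$ and horizon $M$. Choose $N$ with $c(N+1)\ge M+r+2$. Any $r+1$ consecutive samples of (15) belong to different copies. By interleaving the segments just constructed, every point of $Q=[-\varepsilon,\varepsilon]^{r+1}$ becomes the last window of an unforced segment with at least $M+1$ earlier windows, all in $Q$.

Then (5) gives $\sup_QV\le\kappa\sup_QV$. This is impossible because the supremum is finite and positive. ∎

**Remark 2.** Practical expISS cannot be omitted from Theorem 2. For $\beta(s,k)=s(s/(1+s))^k$ we have $s-\beta(s,k)\le k$. The first choice of words in the proof of Theorem 1 then gives an ISS system without a Razumikhin function of depth zero. Its map $G$ vanishes near the origin, so $c=0$.

### 2.2 The converse small gain theorem for interconnected systems

The function in Theorem 2 may depend on all subsystems. In the small gain conditions, each $V_i$ must use subsystem $i$ alone. Analyticity makes this possible, because finitely many samples of a subsystem then determine its unforced future near the origin. This remains true when the network is not observable from that subsystem. The ascending chain argument behind this fact is classical in observability theory (Sontag 1979).

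We use the fact that the local rings of real formal and real convergent power series in finitely many variables are Noetherian (Ruiz 1993).

**Theorem 3.** *Let Assumption 1 hold, and let $G(\cdot,0)$ be real analytic near zero. Then (1) is ISS if and only if it satisfies the small gain conditions of some finite depth.*

*If it is ISS, there are a depth $r$ and continuous functions $V_i$ with $\mathcal K_\infty$ bounds that have the following property. For every $\kappa\in(0,1/2)$ and $R>0$, all solutions satisfy (7) for some $M$, some $\lambda\in\mathcal K$ and some $\chi\le\kappa\,\mathrm{id}$ with*

$$\chi=0\quad\text{on }[0,R].$$

*Proof.* Sufficiency is Lemma 1. Assume ISS.

In the ring of convergent power series in $(\xi,\xi')\in X\times X$, let $I_{i,t}$ be the ideal generated by the components of

$$S_{i,j}(\xi)-S_{i,j}(\xi'),\qquad0\le j\le t.$$

For each $i$ these ideals form an ascending chain. Hence there is $r$ with $I_{i,r+1}=I_{i,r}$ for all $i$. Put $H_i=(S_{i,0},\dots,S_{i,r})$. On some neighborhood $U$ of zero, $\Phi$ and the $H_i$ are analytic, and

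$$\xi,\xi'\in U,\quad H_i(\xi)=H_i(\xi')\quad\Longrightarrow\quad H_i(\Phi\xi)=H_i(\Phi\xi'). \tag{16}$$

By stability there is a closed ball $B$ about zero whose forward orbits stay in $U$. By induction on (16), $H_i(\xi)$ determines $H_i(\Phi^t\xi)$ for all $t\ge0$ and $\xi\in B$.

By ISS, $\|H_i(\Phi^t\xi)\|\le b_t$ on $B$ for a sequence $b_t$ decreasing strictly to zero. Choose $\alpha\in\mathcal K$ with $\alpha(b_t)\le4^{-t}$, and put

$$w_i(\xi)=\sum_{t\ge0}2^t\alpha(\|H_i(\Phi^t\xi)\|),\qquad\xi\in B.$$

The series converges uniformly, so $w_i$ is continuous. It is also constant on the fibers of $H_i$. Since $B$ is compact, $H_i:B\to H_i(B)$ is a quotient map. Therefore $w_i=V_i\circ H_i$ for a continuous function $V_i$ on the compact set $H_i(B)$. This function vanishes exactly at zero.

Let $F_i$ be the union of $H_i(B)$ and the complement of an open ball about zero containing it. Define $V_i$ to be the norm on that complement. Extend it from the closed set $F_i$ to a nonnegative continuous function by Tietze's theorem, and add the distance to $F_i$. The resulting $V_i$ is continuous, positive definite and equal to the norm outside a bounded set. In particular it has $\mathcal K_\infty$ bounds.

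If $\xi$ and $\Phi\xi$ lie in $B$, then $w_i(\Phi\xi)\le w_i(\xi)/2$. All sufficiently small unforced solutions thus satisfy

$$v_i(k+1)\le\tfrac12v_i(k),\qquad i=1,\dots,\ell.$$

For $M_0\ge\tau$ with $2^{-M_0-1}\le\kappa$, they satisfy (7) with gain $\chi_0=0$. Lemma 2 completes the proof. ∎

Infinite differentiability cannot replace analyticity, even if nonzero interconnection gains are allowed.

**Proposition 2.** *There is a $C^\infty$ ISS network of two planar subsystems that satisfies Assumption 1 and fails the small gain conditions for every depth and horizon.*

*Proof.* Take $\tau=0$ and $x=(x_1,x_2)\in\mathbb C^2$. Choose $\nu_1,\nu_2$ so that $\nu_1,\nu_2,2\pi$ are rationally independent. Put $\vartheta(s)=e^{-1/s}$ for $s>0$ and $\vartheta(s)=0$ otherwise. Define

$$x_j^+=\bigl(1-\vartheta(P(x))\bigr)e^{\mathrm i\nu_j}x_j+u_j,\qquad P(x)=|x|^4-(\operatorname{Im}x_1)^2-(\operatorname{Im}x_2)^2.$$

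We always have $|\Phi x|\le|x|$. If $|x|\ge2$, then $P(x)\ge12$ and $|\Phi x|\le|x|/12$. Hence Assumption 1 holds.

A nonzero unforced orbit of constant norm would be a pure rotation staying in $\{P\le0\}$. By Kronecker's theorem it would come arbitrarily close to $(|x_1|,|x_2|)$, where $P>0$. So no such orbit exists. Consequently the continuous function

$$w(x)=\sum_{t\ge0}2^{-t}|\Phi^tx|$$

satisfies $|x|\le w(x)\le2|x|$, and $w(\Phi x)<w(x)$ for $x\ne0$.

For $|x|\ge2$ we have $w(\Phi x+\mu)\le w(x)/6+2|\mu|$. For $|x|\le2$, compactness gives $w(\Phi x+\mu)\le w(\Phi x)+\sigma(|\mu|)$ with $\sigma\in\mathcal K$. Thus (8) holds and the network is ISS.

Suppose the small gain conditions hold with depth $r$ and horizon $M$. Choose unit complex numbers $\zeta_j$ with $\operatorname{Im}(e^{\mathrm it\nu_j}\zeta_j)\ne0$ for $0\le t\le M+r+1$. For small $\varepsilon>0$ and every $|a|=1$, the pure rotations starting at $(\varepsilon a,\varepsilon\zeta_2)$ and at $(\varepsilon\zeta_1,\varepsilon a)$ have $P<0$ at all these times. They are therefore unforced solution segments.

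Let $Q_j$ be the set of all strings of $r+1$ consecutive samples of the rotation by $\nu_j$ on the circle of radius $\varepsilon$. Every element of $Q_j$ is the last window of subsystem $j$ in one of these segments. All windows of both subsystems in that segment lie in $Q_1$ and $Q_2$, respectively.

By Lemma 1, the finite positive number $s=\max_j\sup_{Q_j}V_j/\sigma_j$ then satisfies $s\le\kappa s$ with $\kappa<1$, a contradiction. ∎

We now return to the exponential case and sharpen Theorem 4 of Mo et al. The depth is zero and the Lyapunov functions are the norms, as in their converse.

For linear networks, each subsystem obeys a recurrence in its own samples, a fact used for consensus by Sundaram & Hadjicostis (2007). Our nonlinear substitute follows the idea of the Bautin ideal, by which finitely many terms of an analytic family control the remaining ones (Françoise & Yomdin 1997).

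**Theorem 4.** *Let $G$ be continuous near $(0,0)$, and let $G(\cdot,0)$ be $C^q$ near zero, where $1\le q\le\infty$. Fix $\kappa\in(0,1/2)$ and $R>0$. Then (1) is expISS if and only if $\omega_1$ in (2) can be chosen linear and (7) holds with $r=0$ and $V_i=\|\cdot\|$, for some $M$, $\lambda\in\mathcal K$ and $\chi\le\kappa\,\mathrm{id}$.*

*In that case $M$, $\lambda$ and $\chi$ can be chosen so that:*

*(a) $\chi(s)=o(s^q)$ as $s\to0$, if $q$ is a positive integer;*

*(b) $\chi(s)=o(s^N)$ as $s\to0$ for every $N$, if $q=\infty$;*

*(c) $\chi=0$ on $[0,R]$, if $G(\cdot,0)$ is real analytic near zero.*

*Proof.* For sufficiency, (7) makes $\|\cdot\|$ a Razumikhin function, and Lemma 1 applies.

Assume expISS. Estimate (4) with $b=0$ and $k=1$ gives a linear $\omega_1$. Differentiating unforced solutions at zero gives $A^t\to0$.

Let $\mathcal O$ be the ring of Taylor polynomials in $\xi$ truncated above degree $q$ in case (a), of formal power series in case (b), and of convergent power series in case (c). In each case $\mathcal O$ is a Noetherian local ring, with maximal ideal $\mathfrak m$ and $\mathcal O/\mathfrak m=\mathbb R$.

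Fix $i$. Let $I\subset\mathfrak m$ be the ideal generated by the components of all the $S_{i,t}$. For some $t_0$, it is generated by the components $f_1,\dots,f_J$ of $S_{i,0},\dots,S_{i,t_0}$. Their classes span the finite-dimensional real vector space $I/\mathfrak mI$.

By the Artin–Rees lemma (Atiyah & Macdonald 1969, Chapter 10), there is $d\ge2$ with

$$I\cap\mathfrak m^d\subset\mathfrak mI.$$

Hence the class of $f\in I$ in $I/\mathfrak mI$ is a linear function of its class in $\mathfrak m/\mathfrak m^d$.

Composition with $\Phi$ is a linear operator on the finite-dimensional space $\mathfrak m/\mathfrak m^d$. It is block triangular with respect to degree. Its diagonal blocks are the maps $f\mapsto f\circ A$ on homogeneous polynomials of positive degree, and their powers tend to zero. The operator thus has spectral radius less than one.

It follows that the components of $S_{i,t}=S_{i,0}\circ\Phi^t$ tend to zero in $\mathfrak m/\mathfrak m^d$, and hence in $I/\mathfrak mI$. Each component is therefore a real combination of the $f_j$, with coefficients tending to zero as $t\to\infty$, plus an element of $\mathfrak mI$. Equivalently, it has the form

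$$\sum_{j=1}^Ja_{t,j}f_j,\qquad a_{t,j}\in\mathcal O,\qquad\lim_{t\to\infty}a_{t,j}(0)=0. \tag{17}$$

Fix one large $t=M_0+1$ for all subsystems, with $M_0$ at least $\tau$ and each $t_0$. Represent the coefficients by functions: polynomials in case (a), smooth functions given by Borel's theorem in case (b), and analytic functions in case (c). Then (17) is an identity of functions near zero, up to a remainder $e_i$ whose class in $\mathcal O$ is zero.

The coefficients are continuous, and their values at zero are as small as we wish when $M_0$ is large. So there is $\varepsilon>0$ such that

$$\|S_{i,M_0+1}(\xi)\|\le\kappa\max_{t\le M_0}\|S_{i,t}(\xi)\|+\|e_i(\xi)\|,\qquad\|\xi\|\le\varepsilon.$$

Define

$$\chi_0(s)=\max_i\sup\{\|e_i(\xi)\|:\|\xi\|\le\min\{s,\varepsilon\}\}.$$

In the three cases, $\chi_0$ is respectively $o(s^q)$, $o(s^N)$ for every $N$, and identically zero. Since $M_0\ge\tau$, the window contains all entries of $\xi$. By stability and time invariance, all small unforced solutions satisfy (7) with gain $\chi_0$. Lemma 2 now applies. ∎

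**Remark 3.** The conclusions of Theorem 4 are sharp in the following sense. Consider

$$x_1^+=f(x_2),\qquad x_2^+=x_2/2,\qquad f(s)=\sum_{j\ge1}a_jh(s/s_j),\qquad s_j=2^{-j^2}.$$

Here $h$ is a smooth bump supported in $(3/4,5/4)$ with $h(1)=1$. Take $a_j=s_j^q/j$ for finite $q$ and $a_j=s_j^j$ for $q=\infty$. The system is $C^q$ and expISS.

For large $j$, the solution from $(0,2^Ms_j)$ has $x_1(0)=\dots=x_1(M)=0$ and $x_1(M+1)=a_j$. Hence $\chi(2^Ms_j)\ge a_j$. The exponent in (a) therefore cannot be raised, and the gain in (b) cannot be made zero near the origin. Taking $f=\tanh$, $x_1(0)=1$ and $x_2(0)\to\infty$ shows that $R=\infty$ is impossible in (c).

The theorem also fails for arbitrary time-varying delays. Let $x_2(k+1)=x_2(k-1)/2$ and $x_1(k+1)=x_2(k-\tau(k))$ with $\tau(k)\in\{0,1\}$. If $x_2$ vanishes at odd times only, the first subsystem can read zeros for arbitrarily long and then read a nonzero value. Scaling this solution rules out $\chi(s)=o(s)$.

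## 3 Applications

We apply the results to a network whose convergence becomes slower than exponential when its anchoring terms degenerate. The proof of Lemma 3 is in the Appendix and uses nothing from Section 2.

### 3.1 Algorithm

Consider $\ell$ scalar agents on a connected undirected graph. The weights $a_{ij}=a_{ji}$ are positive on edges and zero elsewhere. The delays $\tau_{ij}\in\{0,\dots,\tau\}$ are constant, and $\tau\ge1$ is arbitrary. The agents run

$$x_i(k+1)=x_i(k)+\tfrac12\bigl(x_i(k)-x_i(k-1)\bigr)+\sum_ja_{ij}\bigl(x_j(k-\tau_{ij})-x_i(k)\bigr)-\phi_i(x_i(k))+u_i(k). \tag{18}$$

Here $x_i$ is the error relative to a common reference, $\phi_i$ pulls agent $i$ toward that reference, and $u_i$ is noise.

**Assumption 2.** Each $\phi_i:\mathbb R\to\mathbb R$ is real analytic, and there are constants $b_i>0$ with

$$0<s\phi_i(s)\le b_is^2\quad(s\ne0),\qquad\liminf_{|s|\to\infty}\frac{\phi_i(s)}s>0,\qquad b_i+\sum_ja_{ij}\le\frac1{10}.$$

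### 3.2 Stability analysis

**Lemma 3.** *Under Assumption 2, system (18) is ISS and practically expISS. If all $\phi_i'(0)>0$, it is expISS. If all $\phi_i'(0)=0$, its only characteristic root on the unit circle is the simple root $1$.*

**Theorem 5.** *Let Assumption 2 hold.*

*(a) System (18) satisfies small gain conditions of finite depth, in the form (7), with an interconnection gain that vanishes on any prescribed bounded interval $[0,R]$.*

*(b) If all $\phi_i'(0)=0$, the system is not expISS. Nevertheless, whatever the constant delays, it has a Razumikhin function depending only on $x(k-1)$ and $x(k)$.*

*(c) If all $\phi_i'(0)>0$, then for every $R>0$ there are $M$ and $\lambda\in\mathcal K$ such that every solution bounded by $R$ satisfies*

$$|x_i(k+1)|\le\tfrac14\max_{k-M\le\theta\le k}|x_i(\theta)|+\lambda(\|u\|_\infty),\qquad i=1,\dots,\ell.$$

*Proof.* Combine Lemma 3 with Theorems 3, 2 and 4(c), respectively. In (b), expISS would force $A^t\to0$, which the root $1$ excludes. ∎

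In the setting of (c), let $\varepsilon\ge\frac43\lambda(\|u\|_\infty)$. Once one agent's error has been at most $\varepsilon$ for $M+1$ consecutive steps, it stays at most $\varepsilon$ forever. This requires no further information about the errors of the other agents.

## 4 Conclusion

Razumikhin functions of the present state do not characterize ISS, and Theorem 1 gives the exact class of decay estimates for which they always exist. Under Assumption 1, finitely many extra samples restore both converse theorems. For dynamics that are $C^1$ near the origin, the optimal worst-case number of extra samples is the number of characteristic roots on the unit circle. For networks that are analytic near the origin, each subsystem needs only its own samples, and no interconnection gain is needed on bounded sets.

Two questions remain. One is to bound the depth in Theorem 3 and the horizon in Theorem 4(c) effectively, for instance for polynomial networks. The other is to find a counterpart of Theorem 2 for time-varying delays.

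## References

Atiyah, M. F. & Macdonald, I. G. (1969). *Introduction to Commutative Algebra*. Addison-Wesley.

Battista, S. & Pepe, P. (2018). Small-gain theorems for nonlinear discrete-time systems with uncertain time-varying delays. *Proc. IEEE Conference on Decision and Control*.

Carr, J. (1981). *Applications of Centre Manifold Theory*. Springer.

Chopra, N. & Spong, M. W. (2006). Passivity-based control of multi-agent systems. In *Advances in Robot Control*. Springer.

Françoise, J.-P. & Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* 146.

Geiselhart, R., Gielen, R. H., Lazar, M. & Wirth, F. R. (2014). An alternative converse Lyapunov theorem for discrete-time systems. *Systems Control Lett.* 70.

Geiselhart, R., Lazar, M. & Wirth, F. R. (2015). A relaxed small-gain theorem for interconnected discrete-time systems. *IEEE Trans. Automat. Control* 60, 812–817.

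Geiselhart, R. & Wirth, F. R. (2016). Relaxed ISS small-gain theorems for discrete-time systems. *SIAM J. Control Optim.* 54. arXiv:1406.3224.

Gielen, R. H., Lazar, M. & Raković, S. V. (2013). Necessary and sufficient Razumikhin-type conditions for stability of delay difference equations. *IEEE Trans. Automat. Control* 58, 2637–2642.

Gielen, R. H., Lazar, M. & Teel, A. R. (2012). Input-to-state stability analysis for interconnected difference equations with delay. *Math. Control Signals Systems* 24.

Hirsch, M. W., Pugh, C. C. & Shub, M. (1977). *Invariant Manifolds*. Lecture Notes in Mathematics 583. Springer.

Jiang, Z.-P. & Wang, Y. (2001). Input-to-state stability for discrete-time nonlinear systems. *Automatica* 37, 857–869.

Liu, B. & Hill, D. J. (2009). Input-to-state stability for discrete time-delay systems via the Razumikhin technique. *Systems Control Lett.* 58, 567–575.

Mo, Y., Yu, W., Hou, H. & Dasgupta, S. (2023). Razumikhin-type ISS Lyapunov function and small gain theorem for discrete time time-delay systems with application to a biased min-consensus protocol. arXiv:2310.03347.

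Noroozi, N., Geiselhart, R., Grüne, L., Rüffer, B. S. & Wirth, F. R. (2018). Nonconservative discrete-time ISS small-gain conditions for closed sets. *IEEE Trans. Automat. Control* 63. arXiv:1612.03710.

Pepe, P., Pola, G. & Di Benedetto, M. D. (2018). On Lyapunov–Krasovskii characterizations of stability notions for discrete-time systems with uncertain time-varying time delays. *IEEE Trans. Automat. Control* 63.

Rubaiyat, S. & Poveda, J. I. (2026). Fixed-time ISS for interconnected discrete-time systems, Part II: Finite-horizon Lyapunov functions. arXiv:2610.00660.

Ruiz, J. M. (1993). *The Basic Theory of Power Series*. Vieweg.

Sontag, E. D. (1979). On the observability of polynomial systems, I: Finite-time problems. *SIAM J. Control Optim.* 17.

Sundaram, S. & Hadjicostis, C. N. (2007). Finite-time distributed consensus in graphs with time-invariant topologies. *Proc. American Control Conference*.

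Zhou, J., Wang, Y. & Yang, K. (2026). Neural vector Lyapunov-Razumikhin certificates for delayed interconnected systems. arXiv:2604.00774.

## Appendix

**Proof of Lemma 3.** Let $\Delta$ denote the increment over one step, and first take $u=0$. Put

$$d_i=x_i(k)-x_i(k-1),\qquad e_{ij}=x_j(k-\tau_{ij})-x_i(k),\qquad f_i=\sum_ja_{ij}e_{ij}-\phi_i(x_i).$$

Then $d_i^+=d_i/2+f_i$ and $(x_i+d_i)^+=x_i+d_i+2f_i$. For $E_i=(x_i+d_i)^2+d_i^2$ this gives

$$\Delta E_i=4x_if_i+5d_if_i+5f_i^2-\tfrac34d_i^2\le4x_if_i+\tfrac{35}2f_i^2-\tfrac14d_i^2.$$

Since $\phi_i(s)^2\le b_is\phi_i(s)$, the Cauchy–Schwarz inequality and Assumption 2 yield

$$f_i^2\le\tfrac1{10}\Bigl(\sum_ja_{ij}e_{ij}^2+x_i\phi_i(x_i)\Bigr).$$

We also have $2x_ie_{ij}=x_j(k-\tau_{ij})^2-x_i^2-e_{ij}^2$.

Add the channel storage term familiar from passivity arguments for delayed consensus (Chopra & Spong 2006), and put

$$E=\sum_iE_i+2\sum_{i,j}a_{ij}\sum_{t=1}^{\tau_{ij}}x_j(k-t)^2,\qquad\Psi(x)=\sum_ix_i\phi_i(x_i).$$

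By symmetry of the weights, the terms in $x_j(k-\tau_{ij})^2$, $x_j(k)^2$ and $x_i(k)^2$ cancel in $\Delta E$. Hence

$$\Delta E\le-2\Psi(x(k))-\tfrac14|d|^2. \tag{19}$$

Now let $h=\|x_{[k-\tau,k]}\|$ and define

$$w=E+\sum_{t=1}^{\tau}\Bigl(1-\frac t{\tau+1}\Bigr)\Psi(x(k-t)).$$

This is a continuous positive definite function of the history. By Assumption 2,

$$c_1h^2-c_0\le w\le c_2h^2$$

for some $c_1,c_2>0$ and $c_0\ge0$. From (19),

$$\Delta w\le-\frac1{\tau+1}\sum_{t=0}^\tau\Psi(x(k-t))\le-h\alpha(h),$$

where $\alpha\in\mathcal K_\infty$ can be chosen to grow at least linearly at infinity.

An input value $\mu$ affects only the quadratic terms $E_i^+$. It changes $\Delta w$ by at most $C(h\|\mu\|+\|\mu\|^2)$ for some $C>0$. Moreover,

$$Ch\|\mu\|\le\tfrac12h\alpha(h)+C\|\mu\|\,\alpha^{-1}(2C\|\mu\|).$$

Thus $\Delta w\le-\frac12h\alpha(h)+\sigma(\|\mu\|)$ for some $\sigma\in\mathcal K$. This is (8) on the history space, so (18) is ISS.

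The growth of $\alpha$ and the upper bound on $w$ also give

$$w^+\le(1-c_3)w+c_4+\sigma(\|\mu\|)$$

for some $c_3\in(0,1)$ and $c_4\ge0$. Iterating and using the bounds on $w$ gives (4). If all $\phi_i'(0)>0$, then $\Psi$ has a positive definite quadratic lower bound. We can then take $\alpha$ linear and $c_0=c_4=0$, which gives expISS.

Finally, suppose all $\phi_i'(0)=0$. The linearization is (18) with $\phi_i=0$, and (19) remains valid for it with $\Psi=0$. Hence $d(k)\to0$ along every unforced linear solution, that is, $A^k(A-I)\to0$. No nonzero orbit of $A$ in its center subspace tends to zero, so $A=I$ on that subspace.

The center subspace therefore consists of the constant solutions. These satisfy $\sum_ja_{ij}(x_j-x_i)=0$ for all $i$. Since the graph is connected, they are the multiples of $(1,\dots,1)$. The center subspace is thus one-dimensional, with eigenvalue $1$. ∎
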